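# Finite Element Error Estimates Uniform in the Regularization Parameter for Parabolic Control with Pointwise Observations in Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider box-constrained control of the heat equation with Lipschitz targets at finitely many spatial points, and study the DG(0)-CG(1) method when the regularization parameter $\alpha$ is small or zero. We assume that the unregularized optimal state misses every target at the final time and that its switching set is nondegenerate, and we measure errors away from the boundary. First, we show that the usual measure condition of bang-bang control fails, and that the $L^1$ regularization error is asymptotic to an explicit multiple of $1/|\ln\alpha|$. Second, we prove that the discretization error of the control is nevertheless $\mathcal O(k^{1/2}+h)$ in $L^1$ and $\mathcal O(k^{1/4}+h^{1/2})$ in $L^2$, up to a logarithmic factor, uniformly in $\alpha\ge0$. Finally, we show that these uniform orders are sharp on every quasi-uniform mesh if $k\le ch^2$, or if the time grid is uniform and $k\ge|\ln h|^{20}h^2$.

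## 1. Introduction

Let $\Omega\subset\mathbb R^n$ $(n=2,3)$ be a bounded convex polytope, $\omega\subseteq\Omega$ a subdomain, and $I=(0,T)$. A control $u$, extended by zero outside $\omega$, determines the state $y=y(u)$ through

$$\partial_ty-\Delta y=u\ \text{ in } I\times\Omega,\qquad y=0\ \text{ on } I\times\partial\Omega,\qquad y(0)=0.\tag{1.1}$$

Given $u_a<0<u_b$, let $U_{ad}=\{u\in L^2(I\times\omega):u_a\le u\le u_b\}$. We fix distinct points $x^1,\dots,x^N\in\Omega$ and Lipschitz targets $y_d^i:[0,T]\to\mathbb R$. For $\alpha\ge0$, let $\bar u_\alpha$ solve

$$\min_{u\in U_{ad}}\ \frac12\sum_{i=1}^N\int_0^T|y(u)(t,x^i)-y_d^i(t)|^2dt+\frac\alpha2\|u\|^2_{L^2(I\times\omega)}.\tag{1.2}$$

This is the case of pure spatial observations $(\beta=1)$ in the work of Liang, Gong and Xie [11]. For fixed $\alpha>0$, they proved that the DG(0)-CG(1) approximation $\bar u_{\alpha,kh}$ converges in $L^2$ with order $k^{1/2}+h$ up to logarithms, where $k$ is the time step and $h$ the mesh size. Their argument gives a constant that blows up as $\alpha\to0$. Estimates for elliptic pointwise tracking, such as those of [1, 12], also keep $\alpha>0$ fixed. We ask what remains true for all $\alpha\ge0$.

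For distributed observations, small or vanishing $\alpha$ is treated in [6, 17] and, closest to our setting, by von Daniels and Hinze [4]. These works use the measure condition

$$|\{|p_0|\le\eta\}|\le C\eta^\kappa\tag{1.3}$$

on the unregularized adjoint state $p_0$, possibly combined with a source condition. More recent results, such as [7], assume algebraic growth of the cost.

Pointwise observations fall outside this theory. Let $d(x)$ be the distance from $x$ to the nearest observation point. Near the final time the adjoint is at most of size $\exp(-d(x)^2/(4(T-t)))$, up to algebraic factors, so (1.3) fails for every $\kappa>0$. An adjoint error bound of algebraic order determines the sign of the discrete adjoint only for $T-t\gtrsim1/|\ln h|$, and therefore yields only a logarithmic rate. No discrete maximum principle is available on general meshes either (cf. [2, 15]).

We measure errors on $Q=(T_0,T)\times D$, where $0\le T_0<T$ and $D\subset\omega$ has positive measure and satisfies $\bar D\subset\Omega$. Our results hold under Assumption 3.1, which requires nonzero residuals at $t=T$ and a nondegenerate switching set. As $t\to T$, the control $\bar u_0(t,\cdot)$ tends to a function $u_*\in\{u_a,u_b\}$ that is constant on the Voronoi cells of the observation points, and

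$$\lim_{\alpha\to0}|\ln\alpha|\,\|\bar u_\alpha-\bar u_0\|_{L^1(Q)}=\frac14\int_D|u_*|\,d^2\,dx.\tag{1.4}$$

Our main result is that discretization behaves much better than regularization:

$$\|\bar u_\alpha-\bar u_{\alpha,kh}\|_{L^1(Q)}+\|\bar u_\alpha-\bar u_{\alpha,kh}\|^2_{L^2(Q)}\le C|\ln h|^{11}\big(k^{\frac12}+h\big)\qquad\forall\alpha\ge0.\tag{1.5}$$

The constant is independent of $\alpha$, the time grid is arbitrary, and the mesh is only quasi-uniform. For $k=h^2$, the choice $\alpha=0$ thus approximates $\bar u_0$ in $L^1(Q)$ with almost first order. Every coupling $\alpha=h^a$ gives an error of exact order $1/|\ln h|$.

We also prove that the uniform order in (1.5) is sharp if $k\le ch^2$, or if the time grid is uniform and $k\ge|\ln h|^{20}h^2$. In these regimes the order of [11] survives uniformly in $L^1$, and exactly half of it is lost in $L^2$. To our knowledge, (1.5) is the first estimate uniform in $\alpha$ for problem (1.2).

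The proof controls the *relative* error of the discrete adjoint, even where the adjoint is far smaller than any power of $h$. It uses the exponential weights of Davies [5] and smoothing estimates of the kind proved in [10]. It also uses a bisection in time, modelled on the bound for velocities of Lagrangian minimizers in [9].

Section 2 collects facts about the heat kernel. Section 3 analyses the continuous problem and proves (1.4). The discretization and its kernel are studied in Section 4. We prove (1.5) in Section 5 and the lower bounds in Section 6.

## 2. Preliminaries

We write $X=\{x^1,\dots,x^N\}$, $d_i(x)=|x-x^i|$, $d=\min_id_i$ and, throughout, $s=T-t$. The symbol $\|\cdot\|$ denotes the norm of $L^2(\Omega)$ and the associated operator norm, and $\|\cdot\|_I$ is the norm of $L^2(I)^N$. By $K$ we denote any compact convex subset of $\Omega$ whose interior contains $\bar D\cup X$. Positive constants $c,C$ may depend on the data, $Q$, $K$ and the mesh regularity, but not on $\alpha,k,h$.

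Let $E(\sigma)$ be the Dirichlet heat semigroup and $G(\sigma,x,y)$ its kernel, with $G=0$ for $\sigma\le0$. Let $\Gamma(\sigma,x,y)=(4\pi\sigma)^{-n/2}e^{-|x-y|^2/(4\sigma)}$. Since $0\le G\le\Gamma$, completing the square gives

$$\|e^{\xi\cdot x}E(\sigma)e^{-\xi\cdot x}\|\le e^{\sigma|\xi|^2},\qquad\|e^{\xi\cdot(\cdot-x)}G(\sigma,x,\cdot)\|\le C\sigma^{-n/4}e^{\sigma|\xi|^2}\qquad\forall\xi\in\mathbb R^n.\tag{2.1}$$

The next two lemmas are versions of classical short-time estimates (cf. [3, 16]).

**Lemma 2.1.** *For $x,y\in K$ and $0<\sigma\le2T$, we have $G\ge c\Gamma$ and*

$$|G-\Gamma|+|\nabla_x(G-\Gamma)|+|\partial_\sigma(G-\Gamma)|\le Ce^{-c/\sigma}\Gamma .$$

*Proof.* The ratio $G/\Gamma$ is the probability that the Brownian bridge from $x$ to $y$ stays in $\Omega$. By convexity, this is at least the probability that a bridge from $0$ to $0$ stays in the ball of radius $\operatorname{dist}(K,\partial\Omega)$. The latter is at least $\max\{c,1-Ce^{-c/\sigma}\}$.

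Now enlarge $K$ and apply interior derivative estimates to $G-\Gamma$ on cylinders of radius $c\sigma$ and height $c^2\sigma^2$. On such a cylinder, $\Gamma$ varies by a bounded factor. $\square$

**Lemma 2.2.** *Let $x\in K\setminus X$, $0<s\le T$ and $W_i=\int_0^sG(\sigma,x,x^i)\,d\sigma$. Then*

$$W_i\ge ce^{-d_i^2/(2s)},\qquad\|G(\cdot,x,x^i)\|_{L^2(0,s)}\le C\min\big\{d_i^{1-n},\,(s^{-1}+d_i^{-1})W_i\big\}.\tag{2.2}$$

*Let $q_i(s,x)=\int_0^sG(s-s',x,x^i)f(s')\,ds'$, where $f$ lies between two fixed positive constants. As $s\to0$,*

$$s\ln q_i\to-\tfrac14d_i^2,\qquad s\nabla\ln q_i\to\tfrac12(x^i-x),\qquad s^2\partial_s\ln q_i\to\tfrac14d_i^2,\tag{2.3}$$

*uniformly in $f$ and on sets where $d_i$ is bounded below. For small $s$, with $\partial/\partial d_i$ the radial derivative about $x^i$,*

$$q_i\ge c|\ln s|\ \text{ if } d_i\le s,\qquad-\frac{\partial q_i}{\partial d_i}\ge\frac{d_i}{4s}\,q_i\ \text{ if } d_i\ge s.\tag{2.4}$$

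*Proof.* Integration over $(s/2,s)$ gives the bound for $W_i$, and $\int_0^\infty\Gamma^2d\sigma=Cd_i^{2-2n}$.

The maximum of $\Gamma$ over $(0,s]$ is attained at $\sigma_1=\min\{s,d_i^2/(2n)\}$. Since $\partial_\sigma\ln\Gamma\le d_i^2/(4\sigma^2)$, we have $\Gamma\ge c\Gamma(\sigma_1)$ on an interval of length $c\min\{s,d_i\}^2$ ending at $\sigma_1$. Hence $\|G\|^2_{L^2(0,s)}\le W_i\Gamma(\sigma_1)\le C(s^{-1}+d_i^{-1})^2W_i^2$.

If $d_i\ge c$, the probability measure $q_i^{-1}G(\sigma)f(s-\sigma)\,d\sigma$ concentrates at $\sigma/s=1$. For each $\gamma<1$, its mass on $\{\sigma\le\gamma s\}$ is exponentially small, even with the weight $\sigma^{-2}$. Differentiating under the integral and using Lemma 2.1, we obtain (2.3).

The first bound in (2.4) follows by integrating over $(s^2,s)$. The second follows from $-\partial G/\partial d_i\ge(d_i/(2\sigma)-Ce^{-c/\sigma})\Gamma$. $\square$

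## 3. The optimal control problem for small $\alpha$

Problem (1.2) has a solution for every $\alpha\ge0$. The residuals $r_\alpha^i=y(\bar u_\alpha)(\cdot,x^i)-y_d^i$ are unique by strict convexity. The optimality system reads (cf. [11, Section 3])

$$p_\alpha(t,x)=\sum_i\int_t^TG(t'-t,x,x^i)\,r_\alpha^i(t')\,dt',\qquad(p_\alpha+\alpha\bar u_\alpha,v-\bar u_\alpha)_{L^2(I\times\omega)}\ge0\quad\forall v\in U_{ad}.\tag{3.1}$$

For $\alpha>0$, the control is the projection of $-p_\alpha/\alpha$ onto $[u_a,u_b]$. For $\alpha=0$, it equals $u_a$ where $p_0>0$ and $u_b$ where $p_0<0$.

By interior parabolic $L^p$ estimates, the functions $y(u)(\cdot,x^i)$, $u\in U_{ad}$, are bounded in $C^{3/4}[0,T]$. Adding the variational inequalities for $\alpha$ and $0$ gives

$$\|r_\alpha-r_0\|_I^2\le\alpha(\bar u_\alpha,\bar u_0-\bar u_\alpha)\le C\alpha.\tag{3.2}$$

Consequently $r_\alpha\to r_0$ uniformly as $\alpha\to0$.

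**Assumption 3.1.**

- **(A1)** $r_0^i(T)\ne0$ for all $i$. We set $\nu_i=\operatorname{sgn}r_0^i(T)$.
- **(A2)** For each $x\in\bar D$, some affine function has the sign $\nu_i$ at every observation point $x^i$ nearest to $x$.
- **(A3)** $\nabla_{t,x}p_0\ne0$ at the zeros of $p_0$ in $[T_0,T)\times(\bar D\setminus X)$. Moreover, $\lim_{x\to x^i}p_0(t,x)\ne0$ for $t\in[T_0,T)$ and $x^i\in\bar D$.

**Remark 3.1.** The limit in (A3) exists, and it is infinite unless $r_0^i(t)=0$; see the proof of Lemma 3.2. Condition (A2) holds when the nearest points are affinely independent, hence for $N\le3$ and for points in general position. Condition (A3) is the usual transversality of the switching set, imposed only for $t<T$. By Lemma 3.1, it follows from (A1) and (A2) when $T_0$ is close to $T$.

All three conditions hold if the residuals have one common strict sign on $(T_0,T]$. This covers the data of [11, Example 6.1] with $T_0=0$, since there $|y(u)|\le0.4t$ stays below all four targets.

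By (A1), there are $s_0\in(0,T-T_0)$ and $\alpha_0>0$ such that

$$c\le\nu_ir_\alpha^i\le C\quad\text{on }[T-s_0,T],\qquad0\le\alpha\le\alpha_0.\tag{3.3}$$

We shall decrease $s_0$ and $\alpha_0$ finitely many times. For $s\le s_0$ we have $p_\alpha=\sum_i\nu_iq_i$, with $q_i$ as in Lemma 2.2. For $b\in\mathbb R$, with positive and negative parts $b^\pm$, set

$$q_\pm=\sum_{\nu_i=\pm1}q_i,\qquad q=q_++q_-,\qquad\psi_b=\ln\frac{q_++b^-}{q_-+b^+}\in[-\infty,\infty].$$

The function $\psi_b$ has the sign of $p_\alpha-b$. The following lemma replaces (1.3) near the final time.

**Lemma 3.1.** *Assume* (A1) *and* (A2). *If $s_0$ is small, then for $\alpha\le\alpha_0$, $b\in\mathbb R$, $S\le s_0$ and $\eta>0$,*

$$\big|\{(t,x)\in Q:\ S/2<s\le S,\ d(x)\ge s,\ |\psi_b|\le\eta\}\big|\le C\eta S^2.\tag{3.4}$$

*Moreover, for $0<s\le s_0$ and $x\in\bar D\setminus X$, we have $\nabla_{t,x}p_\alpha\ne0$ if $d\ge s$, and $|p_\alpha|\ge q/2\ge1$ if $d\le s$.*

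*Proof.* The last assertion follows from (2.4), since the terms $q_j$ of the other observation points tend to zero.

For the rest, by compactness it suffices to work in a small ball $B$ about an arbitrary $x_0\in\bar D$. Let $\mathcal N$ be the set of indices of the points nearest to $x_0$. We construct a vector field $V$ and a constant $\kappa>0$ such that, for small $s$ and $x\in B$ with $d\ge s$,

$$\nu_iVq_i\ge q_i\quad(i\in\mathcal N),\qquad q_j+|Vq_j|\le e^{-2\kappa/s}q\quad(j\notin\mathcal N).\tag{3.5}$$

If $x_0\notin X$, then (A2) gives an affine function $a$ with $\nu_ia(x^i)\ge2$ for $i\in\mathcal N$. Write $a(y)=\frac14\lambda d(x_0)^2+\frac12e\cdot(y-x_0)$ and put

$$V=\lambda s^2\partial_s+s\,e\cdot\nabla .$$

By (2.3), $V\ln q_i$ is close to $a(x^i)$ for $i\in\mathcal N$ when $s$ and $B$ are small. The terms with $j\notin\mathcal N$ are exponentially smaller than $q$. This gives (3.5).

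If $x_0=x^i$, take $V=-4\nu_i(s/d_i)\,\partial/\partial d_i$. Then (3.5) follows from (2.2)–(2.4).

By (3.5), $Vp_\alpha\ge(1-Ne^{-2\kappa/s})q>0$, so $\nabla_{t,x}p_\alpha\neq0$.

In proving (3.4) we may assume $\eta\le\kappa/S$, because the whole slab has measure at most $CS$. Where $|\psi_b|\le\eta$, both $q_++b^-$ and $q_-+b^+$ are at least $\frac12e^{-\kappa/s}q$. One of $b^\pm$ vanishes, so at these points

$$V\psi_b\ge\frac{q_+}{q_++b^-}+\frac{q_-}{q_-+b^+}-2Ne^{-\kappa/s}\ge\frac12 .$$

In the first case, $V/s$ is a constant nonzero vector in the variables $(\ln s,x)$. In these variables the region $\{S/2<s\le S,\ x\in B\}$ is convex with bounded diameter. On each line parallel to $V$, the set $\{|\psi_b|\le\eta\}$ is therefore an interval of length at most $C\eta S$. Since $ds\le S\,d(\ln s)$, Fubini's theorem gives (3.4).

In the second case, $V/s$ is a constant multiple of $\partial/\partial(d_i^2)$. The same argument applies on each ray from $x^i$, for fixed $s$, in the variable $d_i^2$. $\square$

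**Lemma 3.2.** *Assume* (A3) *and fix $s_0$. If $\alpha_0$ and $b_0>0$ are small, then for $\alpha\le\alpha_0$, $|b|\le b_0$ and $\eta>0$,*

$$\big|\{(t,x)\in Q:\ s\ge s_0,\ |p_\alpha-b|\le\eta\,d^{1-n}\}\big|\le C\eta.\tag{3.6}$$

*Proof.* We may assume that $\eta$ is small and work near a point $(t_*,x_*)\in[T_0,T-s_0]\times\bar D$. If $x_*\notin X$, then $p_\alpha\to p_0$ in $C^1$ near this point. There either $p_0$ or one of its partial derivatives is nonzero, and (3.6) follows.

Let $x_*=x^i$, and write

$$p_\alpha=r_\alpha^i(t)\Phi(x)+g_\alpha(t,x),\qquad\Phi(x)=\int_0^{s_0}\Gamma(\sigma,x,x^i)\,d\sigma .$$

Apart from terms that are smooth in $x$, the function $g_\alpha$ equals $\int_0^{s_0}\Gamma(\sigma,x,x^i)\,(r_\alpha^i(t+\sigma)-r_\alpha^i(t))\,d\sigma$. The $C^{3/4}$ bound shows that $g_0$ is continuous, that $g_\alpha\to g_0$ uniformly, and that $|\nabla g_\alpha|\le Cd^{-1/2}$. Furthermore, $\Phi\to\infty$ as $d\to0$, and $-\partial\Phi/\partial d\ge c\Phi/(d|\ln d|)$.

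Tubes $\{d^{n-1}\le C\eta\}$ have measure $\mathcal O(\eta)$ and may be discarded. If $r_0^i(t_*)\ne0$, then $|p_\alpha|\ge1$ nearby, and nothing remains of the set in (3.6).

Otherwise $g_*:=g_0(t_*,x^i)\ne0$ by (A3), say $g_*>0$. Near $(t_*,x^i)$, the inequality $|p_\alpha|\le g_*/2$ implies $r_\alpha^i\Phi\le-g_*/4$, and hence

$$\partial p_\alpha/\partial d\ge c/(d|\ln d|)-Cd^{-1/2}\ge d^{-1/2}.$$

In a shell $\rho<d\le2\rho$ outside the tube, the set in (3.6) thus meets each ray in length at most $C\eta\rho^{3/2-n}$. Its measure in the shell is at most $C\eta\rho^{1/2}$. Summing over dyadic $\rho$ completes the proof. $\square$

If $x$ has a unique nearest observation point $x^i$, put $u_*(x)=u_a$ when $\nu_i=1$ and $u_*(x)=u_b$ when $\nu_i=-1$.

**Theorem 3.1.** *Let Assumption 3.1 hold. Then $\bar u_0$ is unique and bang-bang on $Q$. For almost every $x\in D$, we have $\bar u_0(t,x)=u_*(x)$ for $t$ near $T$. Moreover, for $1\le\gamma<\infty$,*

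$$\lim_{\alpha\to0}|\ln\alpha|\,\big|\{|p_0|\le\alpha\}\cap Q\big|=\frac14\int_Dd^2dx,\qquad\lim_{\alpha\to0}|\ln\alpha|\,\|\bar u_\alpha-\bar u_0\|^\gamma_{L^\gamma(Q)}=\frac14\int_D|u_*|^\gamma d^2dx .$$

*Proof.* By Lemmas 3.1 and 3.2, $p_0\ne0$ almost everywhere in $Q$. If $x\notin X$ has a unique nearest point $x^i$, then (2.3) gives

$$\operatorname{sgn}p_\alpha=\nu_i\ \text{ for small } s,\qquad s\ln|p_\alpha|\to-d^2/4\ \text{ as } s\to0,\tag{3.7}$$

uniformly in $\alpha\le\alpha_0$ and locally uniformly in such $x$. This proves the first two assertions.

Let $L=|\ln\alpha|$ and $\zeta_0=4(\operatorname{diam}\Omega)^2$. By (2.2) and (3.2), $|p_\alpha-p_0|\le C_1\sqrt\alpha\,d^{1-n}$. We claim that

$$\Sigma=\{(t,x)\in Q:\ s\ge\zeta_0/L,\ |p_0|\le(C_1+1)\sqrt\alpha\,d^{1-n}\}$$

has measure $\mathcal O(\alpha^{1/4})$. For $s\ge s_0$ this follows from Lemma 3.2, and for $d\le s\le s_0$ from $|p_0|\ge1$. In the remaining region, $q\ge c\alpha^{1/8}$ by (2.2), and $d^{1-n}\le CL^2$. Hence $|p_0|\le\alpha^{1/4}q$ and $|\psi_0|\le3\alpha^{1/4}$ on this part of $\Sigma$. Summing (3.4) over dyadic $S$ proves the claim.

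For $s\ge\zeta_0/L$ outside $\Sigma$, the functions $p_\alpha$ and $p_0$ have the same sign and modulus at least $c\sqrt\alpha$. There $\bar u_\alpha=\bar u_0$ and $|p_0|>\alpha$.

For $s<\zeta_0/L$, substitute $s=\zeta/L$. By (3.7), both $|p_\alpha|/\alpha$ and $|p_0|/\alpha$ tend to $0$ if $\zeta<d^2/4$, and to $\infty$ if $\zeta>d^2/4$. Thus $\bar u_\alpha-\bar u_0$ tends to $-u_*$ in the first case and to $0$ in the second. Both limits follow by dominated convergence. $\square$

## 4. Finite element discretization

Let $0=t_0<\dots<t_M=T$ be arbitrary, with $I_m=(t_{m-1},t_m]$, $k_m=|I_m|$ and $k=\max_mk_m$. Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions on a shape regular, quasi-uniform simplicial mesh of size $h\le e^{-1}$. We denote by $A_h$ the discrete negative Laplacian, by $P_h$ and $R_h$ the $L^2$ and Ritz projections, and by $\pi_h$ the nodal interpolation.

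The DG(0)-CG(1) state $y_{kh}(u)$ equals $y_m$ on $I_m$, where

$$(1+k_mA_h)y_m=y_{m-1}+P_h\int_{I_m}u\,dt,\qquad y_0=0.$$

Following the variational discretization concept [8], we let $\bar u_{\alpha,kh}$ be any solution of (1.2) with $y_{kh}(u)$ in place of $y(u)$. Its residuals are denoted by $r^i_{\alpha,kh}$.

A *block* is an interval $J=(t_{l-1},t_m]$ with $l\le m$. We write $\tau$ for its length and $k_J$ for its largest step. Let $G_J(x,y)$ be the symmetric kernel of

$$E_J=\prod_{j=l}^m(1+k_jA_h)^{-1}P_h .$$

For $t\in I_l$ and $t'\in I_m$, set $G_{kh}(t,t';\cdot,\cdot)=G_J$ if $l\le m$, and $G_{kh}=0$ otherwise. In the first case, $0\le\tau-(t'-t)\le2k$. The function $G_{kh}$ is the kernel of the map $u\mapsto y_{kh}(u)$. Hence $\bar u_{\alpha,kh}$ satisfies the variational inequality in (3.1) with

$$p_{\alpha,kh}(t,x)=\sum_i\int_0^TG_{kh}(t,t';x,x^i)\,r^i_{\alpha,kh}(t')\,dt'.\tag{4.1}$$

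We abbreviate

$$\ell=|\ln h|,\qquad\varepsilon=k+h^2,\qquad\delta=\ell^{11}\sqrt\varepsilon .$$

In all lemmas and propositions below, $\delta$ is assumed sufficiently small. In particular, $\ell$ is large.

We begin with a weighted stability estimate. The negative term in its exponent will give the lower bound in $h$.

**Lemma 4.1.** *There are $c_0,c_1\in(0,1)$ with the following property. Let $|\xi|^2(h^2+k_J)\le c_0^2$ and $\mu(\xi)=|\xi|^2+(k_J-c_1h^2)|\xi|^4$. Then, for $x,y\in\Omega$,*

$$\|e^{\xi\cdot x}E_Je^{-\xi\cdot x}\|\le Ce^{\tau\mu(\xi)},\qquad\|e^{\xi\cdot(\cdot-x)}G_J(x,\cdot)\|\le Ch^{-n/2}e^{\tau\mu(\xi)},\tag{4.2}$$

$$|G_J(x,y)|\le Ch^{-n}e^{\tau\mu(\xi)-|\xi||x-y|}.\tag{4.3}$$

*Proof.* Let $w=e^{\xi\cdot x}$, which varies by a bounded factor on each element. For $v\in V_h$, put $g=\nabla v+\xi v$ and $\rho=\pi_h(w^2v)-w^2v$. On each element,

$$\nabla^2(w^2v)=2w^2(\xi\otimes g+g\otimes\xi),\qquad|\xi|^2v=\xi\cdot g-\operatorname{div}g .$$

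Interpolation and inverse estimates therefore give

$$\|w^{-1}\rho\|+h\|w^{-1}\nabla\rho\|\le Ch^2|\xi|\,\|wg\|\le Ch|\xi|\,\|wv\|,\qquad h|\xi|^2\|wv\|\le C\|wg\|.\tag{4.4}$$

Take $v=P_hf$ and test with $\pi_h(w^2v)$. For small $c_0$, this yields $\|wP_hf\|\le C\|wf\|$.

Next let $v(\sigma)=e^{-\sigma|\xi|^2}e^{-\sigma A_h}v_0$ with $v_0\in V_h$. After integration by parts, its equation reads

$$(\dot v,\phi)+(g,\nabla\phi+\xi\phi)=0\qquad\forall\phi\in V_h .$$

The choice $\phi=\pi_h(w^2\dot v)$ gives $\|w\dot v\|\le Ch^{-1}\|wg\|$. Now choose $\phi=w^2v+\rho$. Since $(wg,\xi wv)=(\nabla(wv),\xi wv)=0$, we obtain

$$\frac12\frac d{d\sigma}\|wv\|^2+\|wg\|^2=-(\dot v,\rho)-(g,\nabla\rho+\xi\rho)\le Ch|\xi|\,\|wg\|^2\le\frac12\|wg\|^2 .$$

By (4.4), it follows that $\|we^{-\sigma A_h}v_0\|\le e^{\sigma\mu_0}\|wv_0\|$ with $\mu_0=|\xi|^2-c_1h^2|\xi|^4$.

Because $(1+k_jA_h)^{-1}=\int_0^\infty e^{-\sigma}e^{-\sigma k_jA_h}d\sigma$, each time step has weighted norm at most $(1-k_j\mu_0)^{-1}\le e^{k_j\mu(\xi)}$ on $V_h$. This proves the first bound. The other two follow from the local inverse inequality, because $\mu$ depends only on $|\xi|$. $\square$

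The next lemma follows the approach of [10], with explicit dependence on $\tau$. Its proof uses three known estimates:

$$\|\partial_\tau^j(e^{-\tau A_h}P_h-E(\tau))\|\le Ch^2\tau^{-1-j}\quad(j=0,1),\tag{4.5}$$

$$\|\chi\|_{L^\infty(\Omega)}\le C\|\chi\|^{1-n/4}\|A_h\chi\|^{n/4}\quad(\chi\in V_h),\tag{4.6}$$

$$\|v-R_hv\|_{L^\infty(K)}\le C\ell h^2\|v\|_{W^{2,\infty}(K')}+C\|v-R_hv\|.\tag{4.7}$$

Here $K'\subset\Omega$ is a compact neighbourhood of $K$. See [14, Chapter 3], [10, (15)] and [13, Corollary 5.1], respectively.

**Lemma 4.2.** *We have $\|G_J(x,\cdot)\|\le C(\tau+h^2)^{-n/4}$ for $x\in\Omega$. If $\tau\ge3k$ and $x\in K$, then*

$$\|E_J-E(\tau)\|\le C\varepsilon\tau^{-1},\qquad\|G_J(x,\cdot)-G(\tau,x,\cdot)\|\le C\ell\varepsilon\tau^{-1-n/4}.$$

*Proof.* The first bound follows from (4.6) and $\|A_hE_J\|\le C\min\{\tau^{-1},h^{-2}\}$.

Let $\tau\ge3k$ and $\lambda\ge0$. By concavity of the logarithm, $\prod_j(1+k_j\lambda)\ge(1+k\lambda)^{\tau/k}\ge(1+\tau\lambda/3)^3$. Hence

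$$0\le\prod_j(1+k_j\lambda)^{-1}-e^{-\tau\lambda}\le\frac{k\tau\lambda^2}{2(1+\tau\lambda/3)^3}\le\frac{Ck}{\tau(1+\tau\lambda)} .$$

Together with (4.5), this gives the operator bound.

Let $\|f\|=1$, $v=E(\tau)f$ and $v_h=e^{-\tau A_h}P_hf$. Then $A_h(v_h-R_hv)=P_h(\dot v-\dot v_h)$ and $\|v-R_hv\|\le Ch^2/\tau$. Therefore $\|A_h^j(E_Jf-R_hv)\|\le C\varepsilon\tau^{-1-j}$ for $j=0,1$. We apply (4.6) to $E_Jf-R_hv$, and (4.7) with the interior bound $\|v\|_{W^{2,\infty}(K')}\le C\tau^{-1-n/4}$. This gives $|(E_Jf-v)(x)|\le C\ell\varepsilon\tau^{-1-n/4}$. $\square$

**Lemma 4.3.** *For $u\in U_{ad}$ and all $i$, $\|(y(u)-y_{kh}(u))(\cdot,x^i)\|_{L^\infty(I)}\le\ell^4\varepsilon$.*

*Proof.* Let $\sigma=t'-t$ and $F=G_{kh}(t,t';\cdot,x^i)-G(\sigma,\cdot,x^i)$. Apply (4.3) with $|\xi|=c_0(h^2+\tau)^{-1/2}$. Outside a ball about $x^i$ of radius $C\ell\sqrt{h^2+\tau}$, both kernels then have $L^1$ norm at most $h^2$.

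Inside the ball we use the Cauchy–Schwarz inequality, Lemma 4.2 and $\|\partial_\sigma G(\sigma,\cdot,x^i)\|\le C\sigma^{-1-n/4}$. We find $\|F\|_{L^1(\Omega)}\le C\ell^{5/2}\varepsilon/\sigma$ for $\sigma\ge3\varepsilon$, and $\|F\|_{L^1(\Omega)}\le C\ell^{3/2}$ for $\sigma<3\varepsilon$. Since $F=0$ for $\sigma<-k$, integration over $t$ gives the bound $C\ell^{7/2}\varepsilon$. $\square$

We now turn to relative errors. Each bound on $\ln(G_J/G)$ includes the assertion $G_J>0$.

**Lemma 4.4.** *If $x,y\in K$, $\tau\ge\ell^{12}\varepsilon$ and $|x-y|\le4\ell\sqrt\tau$, then*

$$\big|\ln\big(G_J(x,y)/G(\tau,x,y)\big)\big|\le\ell^{12}\varepsilon/\tau .$$

*Proof.* Let $\xi=(y-x)/(2\tau)$, so that $\tau|\xi|^2\le4\ell^2$. Divide $J$ into $N_0=\lceil\ell^3\rceil$ blocks $J_j$ with lengths $\tau_j\in[\tau/(2N_0),2\tau/N_0]$, and put $F_j=E_{J_j}-E(\tau_j)$.

Lemma 4.1 applies with $\pm\ell\xi$, and $\tau_j\mu(\ell\xi)\le C\ell$. By (2.1) and (4.2), the norms of $E_{J_j}$, $F_j$ and their kernels with the weights $e^{\pm\ell\xi\cdot x}$ are at most $e^{C\ell}$.

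We interpolate these bounds with Lemma 4.2, using the exponents $1/\ell$ and $1-1/\ell$. For operators this is the three lines theorem, and for kernels it is Hölder's inequality. Since $h^{-1/\ell}=e$, we obtain for $z\in K$

$$\|e^{-\xi\cdot x}F_je^{\xi\cdot x}\|\le\frac{C\varepsilon}{\tau_j},\qquad\|e^{\pm\xi\cdot(\cdot-z)}F_j(z,\cdot)\|\le\frac{C\ell\varepsilon}{\tau_j^{1+n/4}},\qquad\|e^{\pm\xi\cdot(\cdot-z)}G_{J_j}(z,\cdot)\|\le\frac C{\tau_j^{n/4}} .$$

Now write

$$E_J-E(\tau)=\sum_{j=1}^{N_0}E_{J_1}\cdots E_{J_{j-1}}F_jE(\tau_{j+1})\cdots E(\tau_{N_0}).$$

In each term, estimate the first factor by its weighted kernel norm at $x$, and the last by its weighted kernel norm at $y$. The factors in between combine into at most three operators: one $E_{J'}$, one $F_j$ and one $E(\sigma)$. We bound these by (4.2), the estimate above and (2.1), noting that $k\tau|\xi|^4\le1$. The result is

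$$|G_J(x,y)-G(\tau,x,y)|\le CN_0\ell\varepsilon\,(N_0/\tau)^{1+n/2}e^{\tau|\xi|^2-\xi\cdot(y-x)}\le C\ell^{23/2}\frac\varepsilon\tau\,\Gamma(\tau,x,y).$$

Since $G\ge c\Gamma$ and $\ell$ is large, the assertion follows. $\square$

**Proposition 4.1.** *Let $x,y\in K$ and $\Lambda=|x-y|/\tau+\tau^{-1/2}$. If $\ell^8\sqrt\varepsilon\,\Lambda\le1$, then*

$$\big|\ln\big(G_J(x,y)/G(\tau,x,y)\big)\big|\le\ell^{12}\varepsilon\tau\Lambda^4.\tag{4.8}$$

*Proof.* If $\tau\Lambda^2\le2\ell^2$, this follows from Lemma 4.4. Otherwise $\tau\le C\ell^{-2}$, because $\tau\Lambda\le C$. By Lemma 2.1, $|\ln(G/\Gamma)|\le Ce^{-c\ell^2}$ for all times up to $\tau$. We set $\theta=\ell^{12}\varepsilon\Lambda^4\le\ell^{-4}\Lambda^2$ and proceed in three steps.

*Step 1: Bisection.* Let $\sigma_j=2^{-j}\tau$, and choose $j_*$ with $\ell^2<\sigma_{j_*}\Lambda^2\le2\ell^2$. Then $j_*\le C\ell$ and $\sigma_{j_*}\ge\ell^{18}\varepsilon$. Move the dyadic points of $J$ to the nearest grid points. This gives nested partitions of $J$ into blocks, and those of generation $j\le j_*$ have lengths in $[\sigma_j/2,2\sigma_j]$.

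Put $R_j=4(\sigma_j\sqrt\theta+\sqrt{\ell\sigma_j})$. Then

$$\sum_{j<j_*}R_j\le C\ell^{-1/2},\qquad\sum_{j<j_*}R_j/\sigma_j\le C\ell^{-1/2}\Lambda.\tag{4.9}$$

Call a pair $(x',y')$ *admissible* for a block $J'$ of generation $j$ and length $\tau'$ if

$$\operatorname{dist}(x',K),\ \operatorname{dist}(y',K)\le2\sum_{i<j}R_i,\qquad|x'-y'|/\tau'\le\Lambda+8\sum_{i<j}R_i/\sigma_i .$$

By (4.9), admissible points lie in a fixed compact convex subset of $\Omega$, and $|x'-y'|\le2\Lambda\tau'$. We show by downward induction on $j$ that every admissible pair satisfies

$$\big|\ln\big(G_{J'}(x',y')/\Gamma(\tau',x',y')\big)\big|\le\theta\tau'-h^2.\tag{4.10}$$

The case $j=0$ implies (4.8).

*Step 2: The finest generation.* Here $\ell^2/2\le\tau'\Lambda^2\le4\ell^2$. Lemma 4.4 therefore bounds the left side of (4.10) by $\ell^{12}\varepsilon/\tau'+Ce^{-c\ell^2}$. Since $\theta\tau'\ge\frac14\ell^{16}\varepsilon/\tau'$, this proves (4.10).

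*Step 3: The induction step.* Let $J'$, of generation $j$, split into $J_1,J_2$ with lengths $\tau_1,\tau_2$. Then

$$G_{J'}(x',y')=\int_\Omega G_{J_1}(x',z)\,G_{J_2}(z,y')\,dz .$$

Put $\xi_0=(y'-x')/(2\tau')$ and $z_0=x'+2\tau_1\xi_0$. Let $Z$ be the cube with centre $z_0$ and half-side $R=R_j$. For $z\in Z$, the pairs $(x',z)$ and $(z,y')$ are admissible for $J_1$ and $J_2$. On $Z$, the integrand thus equals $\Gamma(\tau_1,x',z)\Gamma(\tau_2,z,y')$ up to a factor between $e^{-(\theta\tau'-2h^2)}$ and $e^{\theta\tau'-2h^2}$.

The complement of $Z$ is covered by $2n$ half-spaces $H=\{e\cdot(z-z_0)>R\}$ with $|e|=1$. Let $\xi_1=\xi_0+Re/\tau'$ and $\xi_2=-\xi_0+Re/\tau'$. Then $|\xi_1|,|\xi_2|\le2\Lambda$, and for $z\in H$,

$$\xi_1\cdot(z-x')+\xi_2\cdot(z-y')-\tau_1|\xi_1|^2-\tau_2|\xi_2|^2=\tau'|\xi_0|^2+\frac{2R\,e\cdot(z-z_0)-R^2}{\tau'}\ge\frac{|x'-y'|^2}{4\tau'}+\frac{R^2}{\tau'} .$$

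We use the Cauchy–Schwarz inequality and (4.2), together with $16k\Lambda^4\le\theta$ and $R^2/\tau'\ge2\theta\tau'+8\ell$. This gives

$$\int_{H\cap\Omega}|G_{J_1}G_{J_2}|\,dz\le Ch^{-n}e^{\theta\tau'-R^2/\tau'}\Gamma(\tau',x',y')\le Ch^5e^{-\theta\tau'}\Gamma(\tau',x',y').$$

The same computation for the free kernels shows that their product has integral $(1-\mathcal O(h^5))\Gamma(\tau',x',y')$ over $Z$. Altogether, the left side of (4.10) is at most $\theta\tau'-2h^2+Ch^5$. This closes the induction. $\square$

## 5. Error estimates for the control problem

The first estimate does not require Assumption 3.1.

**Lemma 5.1.** *For all $\alpha\ge0$,*

$$\alpha\|\bar u_\alpha-\bar u_{\alpha,kh}\|^2_{L^2(I\times\omega)}+\|r_\alpha-r_{\alpha,kh}\|_I^2\le\delta^2 .$$

*Moreover, $\|r_\alpha-r_{\alpha,kh}\|_{L^\infty(I)}\to0$ as $\delta\to0$, uniformly in $\alpha$.*

*Proof.* Let $e(u)$ be the vector with entries $(y(u)-y_{kh}(u))(\cdot,x^i)$. Test each variational inequality with the other solution and add the two. The left side is then bounded by

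$$(r_\alpha,e(\bar u_{\alpha,kh}))_I-(r_{\alpha,kh},e(\bar u_\alpha))_I\le C\ell^4\varepsilon,$$

where we used Lemma 4.3. The function $r_\alpha-r_{\alpha,kh}-e(\bar u_{\alpha,kh})$ is bounded in $C^{3/4}$ and tends to zero in $L^2$. Hence it tends to zero uniformly. $\square$

**Lemma 5.2.** *Let $x\in K$, $s\ge\delta$, $d_i\ge\delta$ and $\Theta=\delta^2(d_i^4s^{-3}+d_i^{-2})$. Then for $t'\in I$,*

$$G_{kh}(t,t';x,x^i)=e^{\vartheta(t')}G(t'-t,x,x^i)+\rho(t'),\qquad|\vartheta|\le\Theta,\quad|\rho|\le\delta^2e^{-\Theta}W_i .$$

*Proof.* Put $\sigma=t'-t$ and $\sigma_*=\ell^{-2}\min\{s,d_i^2\}$. Then $2k\le\sigma_*\le d_i^2$ and $d_i/\sigma_*\le C\ell^2/\delta$.

If $\sigma\ge\sigma_*$, we take $\rho=0$. Here $\Lambda\le2d_i/\sigma_*\le C\ell^{-9}\varepsilon^{-1/2}$, so Proposition 4.1 applies, with $\tau\Lambda^4\le Cd_i^4/\sigma_*^3$. By Lemma 2.1, replacing $\tau$ with $\sigma$ changes $\ln G$ by at most $Ckd_i^2/\sigma_*^2$. Thus $|\vartheta|\le C\ell^{12}\varepsilon d_i^4/\sigma_*^3\le\Theta$.

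If $\sigma<\sigma_*$, we take $\vartheta=0$. Now $\tau\le2\sigma_*$, and we apply (4.3) with $|\xi|=d_i/(8\sigma_*)$. Both kernels are bounded by

$$Ch^{-n}e^{-d_i^2/(16\sigma_*)}=Ch^{-n}\exp\big(-\tfrac1{16}\ell^2\max\{d_i^2/s,1\}\big).$$

Since $\Theta\le C(d_i^2/s+1)$ and $W_i\ge ce^{-d_i^2/(2s)}$, this gives the bound on $\rho$. $\square$

We can now prove the main result.

**Theorem 5.1.** *Let Assumption 3.1 hold. There is a constant $C$, independent of $\alpha,k,h$, such that for every $\alpha\ge0$ and every discrete optimal control,*

$$\|\bar u_\alpha-\bar u_{\alpha,kh}\|_{L^1(Q)}+\|\bar u_\alpha-\bar u_{\alpha,kh}\|^2_{L^2(Q)}\le C|\ln h|^{11}\big(k^{\frac12}+h\big).\tag{5.1}$$

*Proof.* The controls are bounded. It therefore suffices to estimate the $L^1$ norm, and we may assume that $\delta$ is small. For $\alpha\ge\alpha_0$ we use Lemma 5.1. Let $\alpha\le\alpha_0$, and write $p=p_\alpha$ and $p_{kh}=p_{\alpha,kh}$.

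If a number $v$ lies strictly between $\bar u_\alpha(t,x)$ and $\bar u_{\alpha,kh}(t,x)$, the pointwise optimality conditions give $(p+\alpha v)(p_{kh}+\alpha v)\le0$. Hence

$$\|\bar u_\alpha-\bar u_{\alpha,kh}\|_{L^1(Q)}\le\int_{u_a}^{u_b}|Z_{-\alpha v}|\,dv,\qquad Z_b=\{(t,x)\in Q:(p-b)(p_{kh}-b)\le0\}.$$

After decreasing $\alpha_0$, it is enough to show $|Z_b|\le C\delta$ for $|b|\le\min\{b_0,\frac12\}$. We discard the sets $\{s\le\delta\}$ and $\{d\le\sqrt\delta\}$, which have measure $\mathcal O(\delta)$.

*Step 1: $s\ge s_0$.* Here $\Theta\le C\delta$. Lemmas 5.1 and 5.2 and (2.2) give

$$|p-p_{kh}|\le C\delta\sum_i\big(W_i+\|G(\cdot,x,x^i)\|_{L^2(0,s)}\big)\le C\delta\,d^{1-n}.$$

On $Z_b$ we have $|p-b|\le|p-p_{kh}|$. By Lemma 3.2, this part of $Z_b$ has measure at most $C\delta$.

*Step 2: $s<s_0$.* By Lemma 5.1, the discrete residuals also satisfy (3.3). Put

$$\tilde q_i=\nu_i\int_t^TG(t'-t,x,x^i)\,r^i_{\alpha,kh}\,dt',\qquad q_i^{kh}=\nu_i\int_0^TG_{kh}(t,t';x,x^i)\,r^i_{\alpha,kh}\,dt' .$$

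Both $q_i$ and $\tilde q_i$ are comparable to $W_i$. By (2.2) and Lemma 5.1, $|\ln(\tilde q_i/q_i)|\le C\delta(s^{-1}+d_i^{-1})$. By Lemma 5.2, $q_i^{kh}>0$ and $|\ln(q_i^{kh}/\tilde q_i)|\le\Theta+C\delta^2$. Therefore

$$\big|\ln(q_i^{kh}/q_i)\big|\le C\Big(\frac{\delta^2}{s^3}+\frac\delta s+\frac\delta d\Big).\tag{5.2}$$

Suppose first that $d\le s$. Then $s\ge\sqrt\delta$, and the right side of (5.2) is $\mathcal O(\sqrt\delta)$. Lemma 3.1 gives $|p|\ge1$ and $|p_{kh}-p|\le C\sqrt\delta\,q\le|p|/4$. Such points do not belong to $Z_b$.

Now let $d\ge s$. Since $p_{kh}=\sum_i\nu_iq_i^{kh}$, the sign of $p_{kh}-b$ is that of $\psi_b$ formed with the $q_i^{kh}$. By (5.2), points of $Z_b$ with $S/2<s\le S$ thus satisfy $|\psi_b|\le C(\delta^2S^{-3}+\delta S^{-1})$. We apply (3.4) and sum over $S=2^{-j}s_0\ge\delta$. The remaining part of $Z_b$ has measure at most

$$C\sum_S\big(\delta^2S^{-1}+\delta S\big)\le C\delta .$$

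This completes the proof. $\square$

Combining Theorems 3.1 and 5.1, we obtain the total error.

**Corollary 5.1.** *Let Assumption 3.1 hold. If $\alpha\to0$ and $\delta|\ln\alpha|\to0$, then*

$$|\ln\alpha|\,\|\bar u_0-\bar u_{\alpha,kh}\|_{L^1(Q)}\to\frac14\int_D|u_*|\,d^2\,dx .$$

*In contrast, $\|\bar u_0-\bar u_{0,kh}\|_{L^1(Q)}\le C\delta$.*

## 6. Lower bounds

The following theorem applies to every mesh considered above and to all data satisfying (A1).

**Theorem 6.1.** *Assume* (A1), *and let $\delta$ be sufficiently small. Suppose that either*

- (a) *$k\le c_1h^2/2$, with $c_1$ from Lemma 4.1, or*
- (b) *the time grid is uniform and $k\ge|\ln h|^{20}h^2$.*

*Then there is $\alpha=\alpha(k,h)>0$ such that*

$$\|\bar u_\alpha-\bar u_{\alpha,kh}\|^\gamma_{L^\gamma(Q)}\ge c\big(k^{\frac12}+h\big),\qquad\gamma=1,2 .$$

*Proof.* Choose a density point $x_0\notin X$ of $D$ with a unique nearest observation point, say $x^1$. Let $B$ be the intersection of $D$ with a small ball about $x_0$, and put $d_0=d(x_0)$.

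(a) We show that the discrete adjoint is too small. Use (4.3) with $|\xi|=\lambda:=c_0/(2h)$. Then $\mu(\xi)\le(1-\kappa)\lambda^2$, where $\kappa=c_1c_0^2/8$. All blocks occurring in (4.1) have length at most $s+k$. For $s=\zeta/\lambda$, this bound and (3.7) give, uniformly in $\alpha\le\alpha_0$,

$$\lambda^{-1}\ln|p_{\alpha,kh}|\le(1-\kappa)\zeta-d+o(1),\qquad\lambda^{-1}\ln|p_\alpha|=-\frac{d^2}{4\zeta}+o(1).$$

At $(\zeta,x)=(d_0/2,x_0)$, the two main terms are $-(1+\kappa)d_0/2$ and $-d_0/2$. Take $\alpha=\exp(-\lambda d_0(2+\kappa)/4)$. For $\zeta$ in a fixed interval about $d_0/2$ and $x\in B$, we then have $|p_\alpha|/\alpha\to\infty$ and $|p_{\alpha,kh}|/\alpha\to0$. On this set, which has measure at least $ch$, the control $\bar u_\alpha$ is at a bound while $\bar u_{\alpha,kh}\to0$.

(b) Here we show that the discrete adjoint is too large. Let $G_h(\sigma)$ be the kernel of $e^{-\sigma A_h}P_h$. Letting the time step tend to zero, we see that (4.3) and (4.8) hold for $G_h$ with $k=0$.

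Let $x\in B$ and $s\le\sqrt k$. Then $t$ lies in the $m$-th interval counted from $T$, with $m\le k^{-1/2}+1$. Writing powers of the resolvent as Laplace integrals gives

$$p_{\alpha,kh}(t,x)=\sum_i\int_0^\infty G_h(\sigma,x,x^i)f_i(\sigma)\,d\sigma,\qquad f_i(\sigma)=e^{-\sigma/k}\sum_{j=0}^{m-1}\bar r^i_j\,\frac{(\sigma/k)^j}{j!} .$$

The $\bar r_j^i$ are averages of $r^i_{\alpha,kh}$ over the last $m$ intervals. By (3.3) and Lemma 5.1, for $\alpha\le\alpha_0$ the functions $\nu_if_i$ are positive and mutually comparable, and

$$ce^{-\sigma/k}\le\nu_if_i\le C\min\{1,2^me^{-\sigma/(2k)}\}.$$

Let $\sigma_1=\ell^9h\le\sqrt k/\ell$. For $\sigma_1\le\sigma\le T$, (4.8) gives $|\ln(G_h/G)|\le C\ell^{-6}/\sigma$. Hence there is a fixed $\sigma_0>0$ such that, on $[\sigma_1,\sigma_0]$, the term $i=1$ dominates the others and

$$\nu_1\sum_iG_h(\sigma,x,x^i)f_i(\sigma)\ge e^{-C/\sigma-\sigma/k}.$$

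Integrating over $[\sqrt k,2\sqrt k]$, we see that $[\sigma_1,\sigma_0]$ contributes at least $2e^{-C_2/\sqrt k}$ to $\nu_1p_{\alpha,kh}$, for some constant $C_2$.

By (4.3) with $|\xi|=d_i/(2\sigma_1)$, the interval $(0,\sigma_1)$ contributes at most $Ch^{-n}e^{-c\ell/\sqrt k}$ in modulus. The interval $(\sigma_0,\infty)$ contributes at most $Ch^{-n}e^{-c/k}$. Both are negligible, so $|p_{\alpha,kh}|\ge e^{-C_2/\sqrt k}$.

Take $\alpha=e^{-2C_2/\sqrt k}$. Then $\bar u_{\alpha,kh}$ is at a bound on $(T-\sqrt k,T)\times B$. On the other hand, (3.7) gives $|p_\alpha|\le e^{-c/s}$. For a small fixed $c'>0$, it follows that $\bar u_\alpha\to0$ on $(T-c'\sqrt k,T)\times B$. This set has measure at least $c\sqrt k$. $\square$

The order in (5.1) can also be attained at $\alpha=0$.

**Example 6.1.** Let $\Omega$ be an equilateral triangle, meshed by equilateral triangles of side $h$, and take uniform time steps $k=h^2/8$. For neighbouring nodes, the entries of the mass matrix $\mathbf M$ and the stiffness matrix $\mathbf A$ are $\sqrt3h^2/24$ and $-1/\sqrt3$. Thus $\mathbf M+k\mathbf A$ is diagonal, and supports grow by one layer of elements per time step.

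The discrete observations therefore do not depend on the values of $u$ in $\{d(x)>8s/h+2h\}$. For $\alpha=0$, the discrete optimal control of minimal norm vanishes on this set. The set meets $Q$ in measure at least $ch$, and $\bar u_0$ is bang-bang on $Q$ under Assumption 3.1. Hence $\|\bar u_0-\bar u_{0,kh}\|_{L^1(Q)}\ge ch$.

**Remark 6.1.** Theorem 6.1 concerns the supremum of the error over $\alpha$, and the values of $\alpha$ in its proof are exponentially small. Apart from Example 6.1, we do not claim that (5.1) is sharp for a fixed $\alpha\ge0$. We have no general lower bound between the regimes (a) and (b), where the temporal and spatial errors in the exponent may cancel. The power of $|\ln h|$ has not been optimized. Errors up to $\partial\Omega$ are not covered, although $D=\omega$ is allowed when $\bar\omega\subset\Omega$.

## References

[1] N. BEHRINGER, D. MEIDNER AND B. VEXLER, *Finite element error estimates for optimal control problems with pointwise tracking*, Pure Appl. Funct. Anal. 4 (2019), 177–204.

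[2] P. CHATZIPANTELIDIS, Z. HORVÁTH AND V. THOMÉE, *On preservation of positivity in some finite element methods for the heat equation*, Comput. Methods Appl. Math. 15 (2015), 417–437.

[3] Z. CIESIELSKI, *Heat conduction and the principle of not feeling the boundary*, Bull. Acad. Polon. Sci. 14 (1966), 435–440.

[4] N. VON DANIELS AND M. HINZE, *Variational discretization of a control-constrained parabolic bang-bang optimal control problem*, arXiv:1707.01454.

[5] E. B. DAVIES, *Explicit constants for Gaussian upper bounds on heat kernels*, Amer. J. Math. 109 (1987), 319–333.

[6] K. DECKELNICK AND M. HINZE, *A note on the approximation of elliptic control problems with bang-bang controls*, Comput. Optim. Appl. 51 (2012), 931–939.

[7] F. FUICA AND N. JORK, *Error estimates for an unregularized optimal control problem for the stationary Navier-Stokes equations*, arXiv:2605.01633.

[8] M. HINZE, *A variational discretization concept in control constrained optimization: the linear-quadratic case*, Comput. Optim. Appl. 30 (2005), 45–61.

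[9] K. KHANIN, D. KHMELEV AND A. SOBOLEVSKII, *On the velocities of Lagrangian minimizers*, Mosc. Math. J. 5 (2005), 157–169.

[10] D. LEYKEKHMAN, B. VEXLER AND J. WAGNER, *Fully discrete pointwise smoothing error estimates for measure valued initial data*, arXiv:2304.13694.

[11] D. LIANG, W. GONG AND X. XIE, *Finite element error estimation for parabolic optimal control problems with pointwise observations*, Numer. Math. Theor. Meth. Appl. 15 (2022), 165–199.

[12] E. OTÁROLA, D. QUERO AND M. SASSO, *Finite element error estimates for a bilinear optimal control problem with pointwise tracking governed by a semilinear elliptic PDE*, arXiv:2609.31987.

[13] A. H. SCHATZ AND L. B. WAHLBIN, *Interior maximum norm estimates for finite element methods*, Math. Comp. 31 (1977), 414–442.

[14] V. THOMÉE, *Galerkin Finite Element Methods for Parabolic Problems*, 2nd ed., Springer, 2006.

[15] V. THOMÉE AND L. B. WAHLBIN, *On the existence of maximum principles in parabolic finite element equations*, Math. Comp. 77 (2008), 11–19.

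[16] S. R. S. VARADHAN, *On the behavior of the fundamental solution of the heat equation with variable coefficients*, Comm. Pure Appl. Math. 20 (1967), 431–455.

[17] G. WACHSMUTH AND D. WACHSMUTH, *Convergence and regularization results for optimal control problems with sparsity functional*, ESAIM Control Optim. Calc. Var. 17 (2011), 858–886.
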